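# The Forward Error of the First Acceptable Iterate in LSQR and LSMR

Claude

*Autonomous unpublished manuscript*

**Abstract** An iterative least squares (LS) solver is commonly stopped once its backward error falls to the level ε of the uncertainty in $A$ and $b$. We determine how close the resulting iterate is to the solution of the unknown true problem. We assume exact arithmetic, a zero initial guess and no preconditioning.

For any fixed $\tau>1$, the first LSMR iterate with minimal backward error at most $\tau\varepsilon$ satisfies a forward error bound of Wedin's type. In this bound the smallest singular value is replaced by the best cut-off level, at the price of a truncation term. The constant depends only on $\tau$, and nothing is assumed about rank, conditioning or consistency. For solutions with backward error at most $\varepsilon/2$, a two-point lower bound, valid for all data and all methods, matches this bound up to a constant and a logarithm of the relative accuracy. The LSMR iterates cannot avoid the logarithm. The corresponding upper bound for LSQR fails for every $\tau$.

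A suitable LSMR iterate can be identified from the bounds of Jiránek and Titley-Peloquin with a delay of at most $\lceil\|A\|_2/\omega\rceil$ steps, where $\omega$ is its scaled residual norm. In the worst case, a deterministic rule that reads only the bidiagonalization needs a delay of this order to guarantee the error bound.

**Keywords** linear least squares, stopping criteria, backward error, forward error, iterative regularization.

**Mathematics Subject Classification** 65F10, 65F20, 65F22.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and consider the LS problem
$$\min_x\|b-Ax\|_2. \tag{1}$$
Suppose that the data approximate those of a true problem $(A_0,b_0)$, with
$$\|[A-A_0,\ \theta(b-b_0)]\|_F\le\varepsilon \tag{2}$$
for known $\varepsilon>0$ and $0<\theta<\infty$. The minimal backward error of a vector $x$ is
$$\mu(x)\equiv\min\big\{\|[E,\theta f]\|_F:\ (A+E)^T[b+f-(A+E)x]=0\big\}.$$
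Thus the vectors $z$ with $\mu(z)\le\varepsilon$ are exactly those that could be the true solution. We call them *acceptable*.

Stopping criteria for LS solvers rest on the principle that one should stop at an acceptable iterate. Paige and Saunders [16] gave sufficient tests for LSQR, and Chang, Paige and Titley-Peloquin [4] showed that these can be too conservative. Jiránek and Titley-Peloquin [13] then obtained lower and upper bounds on $\mu$ that become available after a delay of $d$ further steps. Later work has designed methods with small backward error [6, 10], sharpened its estimation [8, 9], and chosen delays adaptively for the energy norm of the error [17]. For linear systems, rates of convergence of the backward error are proved in [5].

In this paper we examine the principle itself. Acceptability alone gives no accuracy, since the set of acceptable vectors is unbounded as soon as a matrix within distance $\varepsilon$ of $A$ has dependent columns. Wedin's perturbation bound [19] is then of no help. One hopes that the *first* acceptable iterate is a good member of this set. We show that this is true for LSMR and false for LSQR.

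Our main result, Theorem 4.1, concerns the first LSMR iterate $x_k$ with $\mu(x_k)\le\tau\varepsilon$, where $\tau>1$. Simultaneously for every acceptable $z$,
$$\|x_k-z\|\le C\,\Phi(z),\qquad \Phi(z)\equiv\inf_{s>0}\Big\{\|e^{-A^TA/s^2}z\|+\frac{\varepsilon\,\chi(z)}{s}+\frac{\varepsilon\,\|b-Az\|}{s^2}\Big\}. \tag{3}$$
Here $\chi(z)\equiv(\theta^{-2}+\|z\|^2)^{1/2}$, and $C$ depends only on $\tau$. The last two terms form the usual LS perturbation bound for a matrix whose smallest singular value is $s$. The first measures the part of $z$ that belongs to singular values below $s$. The stopping criterion finds the best balance without knowing $s$, $\|z\|$ or the true residual.

The closest earlier results come from regularization theory. Nemirovskii [15] proved that conjugate gradients with a discrepancy principle is order optimal for *consistent* problems, also when the operator is perturbed; see also Hanke [11]. Blanchard and Mathé [2, 3] and Blanchard and Krämer [1] analysed conjugate gradient methods with weighted discrepancies, for a prescribed weight and noise level. Hucker and Reiß [12] compared interpolated conjugate gradient iterates with the exponential filter that appears in (3).

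We use Nemirovskii's polynomial inequality and the interpolation of [12]. The new difficulty is that the true problem may be inconsistent while the matrix is perturbed. Both the appropriate weight and the noise level then depend on the unknown solution. The backward error replaces them by quantities computed from the iterate, and we prove that this replacement is safe. We know of no earlier bound of the form (3) for a backward error stopping criterion.

Sections 2 and 3 collect properties of the iterates and of $\mu$. In Section 4 we prove (3) and examine its sharpness. In Section 5 we give the counterexample for LSQR and determine the delay needed to select a good iterate.

Throughout, $\|\cdot\|$ is the 2-norm, $A\ne0$ has arbitrary shape and rank, and arithmetic is exact. We write
$$H\equiv A^TA,\qquad r(x)\equiv b-Ax,\qquad \omega(x)\equiv\|r(x)\|/\chi(x),\qquad t_+\equiv\max\{t,0\}.$$
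The $j$-th coordinate vector is $e_j$, and $\mathbf 1$ is the vector of ones.

## 2 Algorithms LSQR and LSMR

Let $\mathcal K_k\equiv\mathcal K_k(H,A^Tb)$, and let $L$ be the largest dimension attained by these Krylov subspaces. For $0\le k\le L$, the LSQR iterate $x_k^Q$ minimizes $\|r(x)\|$ over $\mathcal K_k$ [16]. The LSMR iterate $x_k$ minimizes $\|A^Tr(x)\|$ over $\mathcal K_k$ [6]. Both are computed from the Golub–Kahan bidiagonalization of $A$ started with $b$. Both sequences begin at $0$ and end at $A^\dagger b$.

The vectors $g_j\equiv A^Tr(x_j^Q)$ are mutually orthogonal. Minimizing over affine combinations of the LSQR iterates therefore gives the familiar relation
$$x_k=\frac{\sum_{j=0}^k\|g_j\|^{-2}x_j^Q}{\sum_{j=0}^k\|g_j\|^{-2}},\qquad k<L. \tag{4}$$
Results on LSMR are thus results on a running average of LSQR.

Let $\pi$ be the spectral measure defined by $\int\varphi\,d\pi=b^T\varphi(AA^T)b$. We have $r(x_k)=q_k(AA^T)b$, where $q_k$ has degree $k$, $q_k(0)=1$, and
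$$\int\lambda^2q_k\,p\,d\pi=0\qquad\text{whenever }\deg p<k. \tag{5}$$
The zeros of these orthogonal polynomials are positive and simple, and they interlace. Hence the numbers $T_k\equiv|q_k'(0)|$ satisfy $0=T_0<T_1<\dots<T_L$. As in [12], we join the iterates by a polygonal path:
$$x(T)\equiv(1-t)x_{i-1}+tx_i\quad\text{for}\quad T=(1-t)T_{i-1}+tT_i,\quad 0<t\le1.$$

We measure residuals in the seminorms
$$|y|_\gamma\equiv\|(H+\gamma^2I)^{-1/2}A^Ty\|\quad(\gamma>0),\qquad |y|_0\equiv\|y\|.$$
Thus $|y|_\gamma^2=y^Tw_\gamma(AA^T)y$, where $w_\gamma(\lambda)=\lambda/(\lambda+\gamma^2)$ and $w_0\equiv1$. The final iterate $x_L$ minimizes each $|r(\cdot)|_\gamma$ over $\mathbb R^n$. We also put
$$h_\gamma(T)\equiv\sqrt T+\gamma T,\qquad F_z(T)\equiv\|e^{-TH/4}z\|.$$

The following lemma is a weighted form of Nemirovskii's inequality; compare [11, 12, 15].

**Lemma 2.1.** *For $z\in\mathbb R^n$, $\gamma\ge0$ and $0<T\le T_L$,*
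$$|r(x(T))|_\gamma\le|r(z)|_\gamma+3F_z(T)/h_\gamma(T), \tag{6}$$
$$T\,\|A^Tr(x(T))\|\le h_\gamma(T)\,|r(z)|_\gamma+\|z\|. \tag{7}$$

*Proof.* The residual polynomial of $x(T)$ is $q=(1-t)q_{i-1}+tq_i$. If $t<1$, interlacing shows that its signs at the $i$ zeros of $q_i$ and at $+\infty$ alternate. So in all cases $q(\lambda)=\prod_{j=1}^i(1-\lambda/\lambda_j)$, with $0<\lambda_1<\dots<\lambda_i$ and $\sum_j1/\lambda_j=T$.

Put $p\equiv q/(1-\lambda/\lambda_1)$. This polynomial has degree $i-1$, and its leading coefficient has the same sign as that of $q_{i-1}$. By (5),
$$\int\lambda^2qp\,d\pi=(1-t)\int\lambda^2q_{i-1}p\,d\pi\ge0.$$
Let $w\ge0$ be any function with $w(\lambda)/\lambda$ nonincreasing on $(0,\infty)$. Since $qp\ge0$ to the left of $\lambda_1$ and $qp\le0$ to the right,
$$\int\lambda w\,qp\,d\pi\ge\frac{w(\lambda_1)}{\lambda_1}\int\lambda^2qp\,d\pi\ge0.$$
Now $q^2=qp-(\lambda/\lambda_1)qp$. On $[0,\lambda_1]$ we have $0\le p\le1$ and $0\le q\le e^{-T\lambda}$. Therefore
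$$\int wq^2\,d\pi\le\int w\,qp\,d\pi\le\int w\,e^{-T\lambda}\,d\pi. \tag{8}$$

Take square roots in (8), insert $b=r(z)+Az$ on the right, and use the triangle inequality. The choice $w=w_\gamma$ gives (6), because
$$(\lambda w_\gamma)^{1/2}e^{-T\lambda/4}\le\frac{3/2}{\max\{\sqrt T,\gamma T\}}\le\frac{3}{h_\gamma(T)}.$$
The choice $w=\lambda$ gives (7), because $\lambda e^{-T\lambda}\le(T^{-1}+\gamma^2)w_\gamma$ and $\lambda e^{-T\lambda/2}\le1/T$. □

The ratio $T_i/T_{i-1}$ can be arbitrarily large, so a single step may pass far beyond a good point of the path. The next lemma shows that the preceding iterate is then almost as good as that point.

**Lemma 2.2.** *Let $|\cdot|$ be a seminorm, $S>0$ and $0<\eta<1$. Suppose that $|r(x_L)|\le\Lambda$, and that $|r(x(T))|\le\Lambda$ whenever $S\le T\le T_L$. Then some index $j$ satisfies*
$$T_j\le S/\eta,\qquad |r(x_j)|\le\frac{1+\eta}{1-\eta}\,\Lambda.$$

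*Proof.* If $T_L<S$, take $j=L$. Otherwise let $T_{i-1}<S\le T_i$. If $T_i\le S/\eta$, take $j=i$. In the remaining case $x(S)=(1-t)x_{i-1}+tx_i$ with $t\le S/T_i<\eta$. Since $(1-t)r(x_{i-1})=r(x(S))-t\,r(x_i)$, we may take $j=i-1$. □

## 3 Acceptable LS solutions

Write $r=r(x)$, $\chi=\chi(x)$ and $\omega=\omega(x)$. The formula of Waldén, Karlson and Sun [18] can be stated as
$$\mu(x)^2=\min_{\|v\|\in\{0,1\}}\Big\{\|A^Tv\|^2+\frac{\|(I-vv^T)r\|^2}{\chi^2}\Big\}=\omega^2+\min\Big\{0,\ \lambda_{\min}\Big(AA^T-\frac{rr^T}{\chi^2}\Big)\Big\}. \tag{9}$$
It needs no assumption on $A$ or $x$. Indeed, $x$ solves the perturbed problem exactly when some zero or unit vector $v$ satisfies $v^T(A+E)=0$ and $(I-vv^T)(r+f-Ex)=0$. These conditions constrain two orthogonal parts of $[E,\theta f]$, and the least squared norms of these parts are the two terms in the first minimum.

Choosing $v=0$, or $v=r/\|r\|$ when $r\ne0$, gives the classical bounds
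$$\mu(x)\le\omega,\qquad \mu(x)\le\|A^Tr\|/\|r\|. \tag{10}$$

Part (a) of the next lemma restates the secular equation for $\mu$ in [8]; see also [9]. Part (b) lets us test one vector with the weight that belongs to another.

**Lemma 3.1.** *Given $z\in\mathbb R^n$ and $t>0$, let $\gamma\equiv(\omega(z)^2-t^2)_+^{1/2}$.*

*(a) We have $\mu(z)\le t$ if and only if $|r(z)|_\gamma\le t\chi(z)$.*

*(b) If $\mu(z)\le t$ and $\|x-z\|<\chi(z)$, then*
$$\mu(x)\le\frac{|r(x)|_\gamma}{\chi(z)-\|x-z\|}.$$

*Proof.* If $\gamma=0$, both conditions in (a) hold. Part (b) then follows from (10), since $\chi$ is 1-Lipschitz.

Let $\gamma>0$. Put $G\equiv AA^T+\gamma^2I$ and $R(x)\equiv\|G^{-1/2}r(x)\|$. The function $R$ is 1-Lipschitz because $\|G^{-1/2}A\|\le1$, and
$$\|r(x)\|^2=\gamma^2R(x)^2+|r(x)|_\gamma^2. \tag{11}$$
By (9), $\mu(z)\le t$ holds exactly when $\chi(z)^2\,v^TGv\le(v^Tr(z))^2$ for some unit vector $v$. This is equivalent to $R(z)\ge\chi(z)$, and by (11) to $|r(z)|_\gamma\le t\chi(z)$. This proves (a).

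For (b) we may assume $r=r(x)\ne0$. Let $v$ be the unit vector along $G^{-1}r$. Then $(v^Tr)^2=R(x)^2\,v^TGv$, so
$$\|A^Tv\|^2+\frac{\|(I-vv^T)r\|^2}{R(x)^2}=\frac{\|r\|^2}{R(x)^2}-\gamma^2=\frac{|r|_\gamma^2}{R(x)^2}.$$
Replacing $R(x)$ by $\chi(x)$ on the left multiplies that side by at most $\max\{1,R(x)^2/\chi(x)^2\}$. Hence (9) gives
$$\mu(x)\le\frac{|r(x)|_\gamma}{\min\{R(x),\chi(x)\}}. \tag{12}$$
Both $R(x)$ and $\chi(x)$ are at least $\chi(z)-\|x-z\|$. □

For $r(x)\neq0$, the Karlson–Waldén estimate [14] is $\nu(x)\equiv|r(x)|_{\omega(x)}/\chi(x)$. Gratton, Jiránek and Titley-Peloquin [8] proved that
$$\nu(x)\le\mu(x)\le\sqrt2\,\nu(x). \tag{13}$$
This too holds for any shape and rank. The first inequality follows from Lemma 3.1(a). For the second, (12) is valid for every $\gamma>0$, and $\gamma=\omega$ gives $\mu^2\le\nu^2/(1-\nu^2/\omega^2)$. Combining this with $\mu\le\omega$ gives the claim.

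## 4 Bounding the forward error

To allow for inexact knowledge of $\mu$, fix $1<\tau\le\tau'$ and consider any index $k$ with
$$\mu(x_k)\le\tau'\varepsilon,\qquad \mu(x_j)>\tau\varepsilon\quad\text{for all }j<k. \tag{14}$$
For $\tau'=\tau$ this is the first index with $\mu(x_k)\le\tau\varepsilon$. It exists because $\mu(x_L)=0$. Put
$$\eta\equiv\tfrac16\min\{\tau-1,1\},\qquad\text{so that}\qquad\Big(\frac{1+\eta}{1-\eta}\Big)^2\le1+6\eta\le\tau. \tag{15}$$

### 4.1 Preliminary bounds

We first bound the error in terms of two residuals, which may carry different weights.

**Lemma 4.1.** *Let $z\in\mathbb R^n$ and $\gamma,\gamma'\ge0$. Let $T>0$ satisfy $T\ge T_j$, and put $u\equiv x_j-z$. Then*
$$\max\{\|u\|,\sqrt T\|Au\|\}\le2F_z(T)+2h_\gamma(T)|r(z)|_\gamma+h_{\gamma'}(T)|r(x_j)|_{\gamma'}, \tag{16}$$
$$\|u\|\le5\|z\|+3h_\gamma(T)|r(z)|_\gamma. \tag{17}$$

*Proof.* Let $P$ be the spectral projector of $H$ for $[0,1/T]$, and let $Q$ be that of $AA^T$ for $(1/T,\infty)$. The left side of (16) is at most $\|Pu\|+\sqrt T\|QAu\|$.

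With $p_j(\lambda)\equiv(1-q_j(\lambda))/\lambda$ we have $u=-q_j(H)z+p_j(H)A^Tr(z)$. The reciprocals of the zeros of $q_j$ sum to $T_j\le T$. Hence $0\le q_j\le1$ and $0\le p_j\le T$ on $[0,1/T]$, and
$$\|Pu\|\le\|Pz\|+T(T^{-1}+\gamma^2)^{1/2}|r(z)|_\gamma\le2F_z(T)+h_\gamma(T)|r(z)|_\gamma.$$
On $(1/T,\infty)$ we have $w_\gamma^{-1/2}\le1+\gamma\sqrt T$. So $\sqrt T\|Qy\|\le h_\gamma(T)|y|_\gamma$ for every $y$, and likewise for $\gamma'$. Applying this to the two terms of $Au=r(z)-r(x_j)$ proves (16).

Inequality (17) is trivial for $j=0$. For $j\ge1$, use (16) at $T_j$ with $\gamma'=\gamma$, and insert (6). Then use $F_z\le\|z\|$ and the monotonicity of $h_\gamma$. □

In the next two proofs, $z$ is a fixed acceptable vector and
$$\chi\equiv\chi(z),\quad\rho\equiv\|r(z)\|,\quad\delta\equiv\varepsilon\chi,\quad\gamma\equiv(\omega(z)^2-\varepsilon^2)_+^{1/2},\quad\Delta(T)\equiv\delta\,h_\gamma(T).$$
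Lemma 3.1(a) and the definition of $\gamma$ give
$$|r(z)|_\gamma\le\delta,\qquad\gamma\chi\le\rho\le\gamma\chi+\delta. \tag{18}$$

The following lemma shows that the criterion is triggered before the iterates become large, even if none of them approximates $z$.

**Lemma 4.2.** *If $k$ satisfies (14) and $\mu(z)\le\varepsilon$, then $\|x_k-z\|\le1400\,\eta^{-3}\chi(z)$.*

*Proof.* We may assume $k\ge1$. Put $K\equiv14\eta^{-3}$.

*Case 1: $\gamma\le K\varepsilon$.* Let $y\equiv x_{k-1}$ and $\zeta\equiv\|A^Tr(y)\|$. Since $\mu(y)>\varepsilon$, the bounds (10) give $\|r(y)\|<\zeta/\varepsilon$ and $\|y\|<\zeta/\varepsilon^2$. Apply (7) with $y$ in place of $z$ and with weight parameter $0$. For $16/\varepsilon^2\le T\le T_L$,
$$\|A^Tr(x(T))\|\le\frac{\|r(y)\|}{\sqrt T}+\frac{\|y\|}{T}\le\frac5{16}\zeta.$$
Lemma 2.2, with $1/2$ in place of $\eta$, gives an index $j$ with $T_j\le32/\varepsilon^2$ and $\|A^Tr(x_j)\|<\zeta$. The norms $\|A^Tr(x_i)\|$ are nonincreasing, so $j\ge k$. By (17),
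$$\|x_k-z\|\le5\chi+3\Delta(32/\varepsilon^2)\le(22+96K)\chi\le1400\,\eta^{-3}\chi.$$

*Case 2: $\gamma>K\varepsilon$.* For $2/(\eta\varepsilon\gamma)\le T\le T_L$, inequalities (7) and (18) give
$$\|A^Tr(x(T))\|\le\delta\gamma\Big(1+\frac1{\gamma\sqrt T}+\frac1{\varepsilon\gamma T}\Big)\le(1+\eta)\delta\gamma.$$
By Lemma 2.2 there is an index $j$ with
$$T_j\le\frac2{\eta^2\varepsilon\gamma},\qquad\|A^Tr(x_j)\|\le\frac{(1+\eta)^2}{1-\eta}\,\delta\gamma.$$
In particular $\Delta(T_j)\le(1+2\eta^{-2})\chi$, and (17) yields
$$\|x_i-z\|\le(8+6\eta^{-2})\chi\le7\eta^{-2}\chi\qquad\text{for all }i\le j. \tag{19}$$

It remains to show that $k\le j$. With $u\equiv x_j-z$, the Cauchy–Schwarz inequality gives
$$|r(z)^TAu|\le\delta\,(\|Au\|^2+\gamma^2\|u\|^2)^{1/2}\le\delta\|Au\|+\delta\gamma\|u\|.$$
Since $\rho^2-\delta^2=\gamma^2\chi^2$, it follows that
$$\|r(x_j)\|^2=\|r(z)-Au\|^2\ge\rho^2-\delta^2-2\delta\gamma\|u\|\ge\gamma^2\chi^2\Big(1-\frac{14\varepsilon}{\eta^2\gamma}\Big)\ge(1-\eta)^2\gamma^2\chi^2.$$
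By (10) and (15), $\mu(x_j)\le\tau\varepsilon$. Hence $k\le j$, and (19) applies to $x_k$. □

### 4.2 The main bound

**Theorem 4.1.** *Let $A$ and $b$ be arbitrary, let $\varepsilon>0$ and $1<\tau\le\tau'$, and let $x_k$ be an LSMR iterate satisfying (14). Then every $z$ with $\mu(z)\le\varepsilon$ satisfies*
$$\|x_k-z\|\le C\,\Phi(z),$$
*where $\Phi$ is defined in (3) and $C$ depends only on $\tau$ and $\tau'$. With $\eta$ as in (15), one may take $C=7\cdot10^4\,\tau'\eta^{-6}$ in general, and $C=48\,\tau'\eta^{-2}$ if*
$$\Phi(z)\le\frac{\eta^3}{48\tau'}\,\chi(z). \tag{20}$$

*Proof.* If $z=0$, then (14) forces $k=0$ and there is nothing to prove. If (20) fails, the claim follows from Lemma 4.2. Assume therefore that $z\ne0$ and that (20) holds.

*Step 1: a balanced point of the path.* The function $F_z$ is continuous, positive and nonincreasing, while $\Delta$ increases continuously from $0$ to $\infty$. So there is an $S_0>0$ with $3F_z(S_0)=\eta\Delta(S_0)$. Considering $T\le S_0$ and $T\ge S_0$ separately gives the first inequality in
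$$\tfrac\eta3\Delta(S_0)\le\inf_{T>0}\{F_z(T)+\Delta(T)\}\le4\Phi(z).$$
The second follows by putting $T=4/s^2$ and using $\delta\gamma\le\varepsilon\rho$.

Let $S\equiv S_0/\eta$ and $M\equiv\Delta(S)$. Then $\Delta(S_0)\le M\le\Delta(S_0)/\eta$. Together with (20) and $\eta\le1/6$, this gives
$$M\le\frac{12\Phi(z)}{\eta^2}\le\frac{\eta\chi}{4\tau'},\qquad F_z(S)\le\frac M{18},\qquad\varepsilon\sqrt S\le\frac M\chi\le\frac1{24\tau'}. \tag{21}$$

*Step 2: the iteration stops with $T_k\le S$.* By (6) and (18), $|r(x(T))|_\gamma\le(1+\eta)\delta$ for $S_0\le T\le T_L$. Also $|r(x_L)|_\gamma\le\delta$. Lemma 2.2 gives an index $j$ with
$$T_j\le S,\qquad|r(x_j)|_\gamma\le\frac{(1+\eta)^2}{1-\eta}\,\delta\le\frac{49}{30}\,\delta.$$
Inequality (16) with $T=S$ and $\gamma'=\gamma$ shows that
$$\|x_j-z\|\le\Big(\frac19+2+\frac{49}{30}\Big)M\le4M\le\eta\chi.$$
Lemma 3.1(b) and (15) now give $\mu(x_j)\le\tau\varepsilon$. Hence $k\le j$ and $T_k\le S$.

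*Step 3: the error at the stopping index.* Let $\gamma'\equiv(\omega(x_k)^2-\tau'^2\varepsilon^2)_+^{1/2}$. Then $\gamma'\chi(x_k)\le\|r(x_k)\|$, and Lemma 3.1(a) gives $|r(x_k)|_{\gamma'}\le\tau'\varepsilon\chi(x_k)$. Put
$$D\equiv\max\{\|x_k-z\|,\ \sqrt S\,\|A(x_k-z)\|\}.$$
We have $\chi(x_k)\le\chi+D$ and $\|r(x_k)\|\le\rho+D/\sqrt S$. Therefore (16) yields
$$D\le\tfrac{19}9M+\tau'\big(\delta\sqrt S+\varepsilon\rho S\big)+2\tau'\varepsilon\sqrt S\,D.$$
By (18) and (21), the expression in parentheses is at most $M(1+\varepsilon\sqrt S)\le\frac{25}{24}M$, and the last term is at most $D/12$. Thus $D\le4\tau'M\le48\,\tau'\eta^{-2}\Phi(z)$. □

The constants are large, and we have not tried to optimize them. They do not depend on $A$, $b$, $\varepsilon$, $\theta$ or the dimensions.

Letting $s\to\infty$ in (3) shows that $\Phi(z)\le\|z\|$. Consequently
$$\|x_k\|\le(C+1)\min\{\|z\|:\ \mu(z)\le\varepsilon\}. \tag{22}$$
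The stopped iterate is never more than a constant factor longer than the shortest acceptable solution.

The bound can also be expressed through the true problem alone.

**Corollary 4.1.** *Suppose that (2) holds, or that $\|[A-A_0,\theta(b-b_0)]\|_2\le\varepsilon/\sqrt2$. Let $z$ be any LS solution for $(A_0,b_0)$, with residual $r_0\equiv b_0-A_0z$, and let $k$ satisfy (14). With the general constant $C$ of Theorem 4.1,*
$$\|x_k-z\|\le4C\inf_{s>0}\Big\{\|e^{-A_0^TA_0/s^2}z\|+\frac{\varepsilon\chi(z)}s+\frac{\varepsilon\|r_0\|}{s^2}\Big\}. \tag{23}$$

*Proof.* Under (2), $\mu(z)\le\varepsilon$ by definition. Under the second hypothesis this follows from (9), with $v=r_0/\|r_0\|$, or with $v=0$ if $r_0=0$. In both cases $\|r(z)\|\le\|r_0\|+\varepsilon\chi(z)$.

For symmetric $X$ and a standard normal variable $\xi$, we have $e^{-X^2/s^2}=\mathbb E\,e^{\mathrm i\sqrt2\,\xi X/s}$. Also $\|e^{\mathrm iX}-e^{\mathrm iY}\|\le\|X-Y\|$ for symmetric $X$ and $Y$. Applying these facts to $\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$ and its counterpart for $A_0$ gives
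$$\|e^{-A^TA/s^2}-e^{-A_0^TA_0/s^2}\|\le2\varepsilon/s.$$
For $s\ge\varepsilon$, the expression minimized in (3) therefore exceeds that in (23) by at most $3\varepsilon\chi(z)/s$. For $s<\varepsilon$ we have $\Phi(z)\le\|z\|\le\varepsilon\chi(z)/s$. Now apply Theorem 4.1. □

Two choices of $s$ connect (23) with earlier theory.

First, let $z=A_0^\dagger b_0$, and let $\sigma$ be the smallest nonzero singular value of $A_0$. Suppose that $W\equiv\varepsilon\chi(z)/\sigma+\varepsilon\|r_0\|/\sigma^2$ is at most $\|z\|$. Taking $s^2=\sigma^2/\ln(e\|z\|/W)$ gives
$$\|x_k-z\|\le8C\,W\ln(e\|z\|/W).$$
Up to the constant and the logarithm, this is Wedin's bound [19]. It holds here without the hypothesis that $A$ and $A_0$ have equal rank.

Second, let $z=(A_0^TA_0)^{p/2}y$ with $p>0$ and $\|y\|\le R$. The first term in (23) is then at most a constant times $Rs^p$. Take $s$ to be the larger of $(\varepsilon\chi(z)/R)^{1/(p+1)}$ and $(\varepsilon\|r_0\|/R)^{1/(p+2)}$. This gives
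$$\|x_k-z\|\le C'\Big[R^{\frac1{p+1}}\big(\varepsilon\chi(z)\big)^{\frac p{p+1}}+R^{\frac2{p+2}}\big(\varepsilon\|r_0\|\big)^{\frac p{p+2}}\Big],$$
where $C'$ depends only on $p$, $\tau$ and $\tau'$. For $r_0=0$ this is the rate in [15]. The second term is the effect of inconsistency.

### 4.3 Sharpness of the bound

Let $P_{<s}$ and $P_{\le s}$ be the spectral projectors of $H$ for $[0,s^2)$ and $[0,s^2]$. Replacing the exponential filter in (3) by a sharp cut-off gives
$$\Psi(z)\equiv\inf_{s>0}\{\|P_{<s}z\|+N(s)\},\qquad N(s)\equiv\frac{\varepsilon\chi(z)}s+\frac{\varepsilon\|r(z)\|}{s^2}.$$
For $z\ne0$ we have $0<\Psi(z)\le\|z\|$. Put $\Lambda\equiv\ln(e\|z\|/\Psi(z))\ge1$. Then $\|e^{-\Lambda H/s^2}z\|\le\|P_{<s}z\|+e^{-\Lambda}\|z\|$ and $N(s/\sqrt\Lambda)\le\Lambda N(s)$. Therefore
$$\Phi(z)\le2\Psi(z)\ln\big(e\|z\|/\Psi(z)\big). \tag{24}$$

The next theorem shows that the data themselves leave an ambiguity of order $\Psi(z)$. It applies to each given $A$ and $b$.

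**Theorem 4.2.** *Let $z\ne0$ satisfy $\mu(z)\le\varepsilon/2$. Then there is a vector $z'$ with*
$$\mu(z')\le\varepsilon,\qquad\Psi(z')\le3\Psi(z),\qquad\|z-z'\|\ge\Psi(z)/16.$$
*It is obtained by multiplying the components of $z$ in the eigenspaces of $H$ by factors in $[7/8,1]$. In particular, no vector $x$ satisfies both $\|x-z\|<\Psi(z)/64$ and $\|x-z'\|<\Psi(z')/64$.*

*Proof.* Write $\chi=\chi(z)$ and $\omega=\omega(z)$. Let $s\equiv\inf\{t>0:\|P_{\le t}z\|\ge N(t)\}$, which is positive and finite. Taking one-sided limits gives
$$\|P_{<s}z\|\le N(s)\le\|P_{\le s}z\|.$$
By monotonicity, $N(s)\le\Psi(z)\le2N(s)$. Since $N(s)\le\|z\|<\chi$, we also have $s>\varepsilon$. Define
$$u\equiv\frac{N(s)}8\,\frac{P_{\le s}z}{\|P_{\le s}z\|},\qquad z'\equiv z-u.$$
Then $\Psi(z)/16\le\|u\|\le\chi/8$.

Let $\gamma\equiv(\omega^2-\varepsilon^2/4)_+^{1/2}$. Lemma 3.1(a) gives $|r(z)|_\gamma\le\varepsilon\chi/2$. Since $\omega\le\gamma+s/2$,
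$$|Au|_\gamma\le\frac{s^2\|u\|}{\sqrt{s^2+\gamma^2}}=\frac{\varepsilon\chi}8\,\frac{s+\omega}{\sqrt{s^2+\gamma^2}}\le\frac{\varepsilon\chi}4.$$
By Lemma 3.1(b), $\mu(z')\le(\frac34\varepsilon\chi)/(\frac78\chi)\le\varepsilon$.

Finally, $\chi(z')\le\chi$ and $\|r(z')\|\le\|r(z)\|+s\|u\|$. Using the same $s$ in the definition of $\Psi(z')$ gives $\Psi(z')\le2N(s)+\|u\|\le3\Psi(z)$. The last assertion follows from the triangle inequality. □

Apart from constants, Theorems 4.1 and 4.2 differ by at most the logarithm in (24). No other choice of the stopping index can remove it.

**Theorem 4.3.** *Let $\theta=1$ and $0<\varepsilon<1$. There are $A$, $b$ and a unit vector $z$ with $\mu(z)\le\varepsilon$ and $\Psi(z)\le3\varepsilon$ such that every LSMR iterate satisfies*
$$\|x_k-z\|\ge\varepsilon\ln(1/\varepsilon)/17.$$

*Proof.* Let $l\equiv\lfloor\frac12\log_4(1/\varepsilon)\rfloor+1$. Let $J$ be the $l\times l$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $1/2$, so that its spectrum lies in $(1,3)$. Take
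$$A=\operatorname{diag}(J^{1/2},\varepsilon),\qquad z=e_1,\qquad b=Az+e_{l+1}.$$
Then $\mu(z)\le\varepsilon$ by (10), and the choice $s=1$ gives $\Psi(z)\le3\varepsilon$. The two blocks of $x_k-z$ are $-q_k(J)e_1$ and $(1-q_k(\varepsilon^2))/\varepsilon$.

For $k<l$, expand $q_k(\lambda)=\sum_{j\le k}c_j\,\mathcal U_j(\lambda-2)$ in Chebyshev polynomials of the second kind. We have $\mathcal U_j(J-2I)e_1=e_{j+1}$ and $|\mathcal U_j(-2)|\le4^j$. Since $q_k(0)=1$, the Cauchy–Schwarz inequality gives
$$\|q_k(J)e_1\|=\Big(\sum_jc_j^2\Big)^{1/2}\ge4^{-k}/2\ge\sqrt\varepsilon/2\ge\varepsilon\ln(1/\varepsilon)/2.$$

For $k\ge l$, the zeros of $q_k$ lie in $[\varepsilon^2,3]$, so $0\le q_k(\varepsilon^2)\le e^{-l\varepsilon^2/3}$. As $l\varepsilon^2\le1$, the second block is at least $l\varepsilon/6\ge\varepsilon\ln(1/\varepsilon)/17$. □

## 5 Selecting the iterate

The negative results of this section use one family of problems. For $0<a\le1$ and $c\in\{0,1\}$, let
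$$A_{a,c}\equiv\begin{bmatrix}a&&&\\-1&1&&\\&\ddots&\ddots&\\&&-1&1\\&&&-c\end{bmatrix}\in\mathbb R^{(n+1)\times n},\qquad b=\rho e_1,\quad\rho>0.$$
Then $\|A_{a,c}\|\le2$ and $\mathcal K_j=\operatorname{span}\{e_1,\dots,e_j\}$. The bidiagonalization reproduces $A_{a,c}$ up to signs and does not meet the entry $c$ before step $n$. For $j<n$,
$$x_j^Q=\frac{\rho a}{1+ja^2}\,[j,j-1,\dots,1,0,\dots,0]^T,\qquad\|r(x_j^Q)\|=\frac\rho{\sqrt{1+ja^2}},\qquad g_j=\frac{\rho a}{1+ja^2}\,e_{j+1}. \tag{25}$$
To verify this, note that the stated vector has residual $\rho(1+ja^2)^{-1}[1,a,\dots,a,0,\dots,0]^T$, with $j$ entries equal to $a$. Its image under $A_{a,c}^T$ is orthogonal to $\mathcal K_j$. If $c=1$, the formula for $x_j^Q$ also holds for $j=n$.

### 5.1 The first acceptable iterate of LSQR

Hanke [11, Chapter 4] showed that the discrepancy principle can fail for conjugate gradients on semidefinite equations. LSQR is free of this defect on consistent true problems with the criterion of [15]. On inconsistent ones a similar failure occurs, even if $\mu$ is known exactly.

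**Theorem 5.1.** *Let $\theta=1$, $\tau\ge1$, $n>36\tau^2$ and $0<\varepsilon\le n^{-2}$. There are $A\in\mathbb R^{(n+1)\times n}$ with $\|A\|\le2$, a unit vector $b$, and a vector $z$ with*
$$\mu(z)\le\varepsilon,\qquad\|z\|\le n^{5/2}\varepsilon/4,$$
*such that the only LSQR iterate with $\mu(x_j^Q)\le\tau\varepsilon$ has norm $1/\varepsilon$.*

*Proof.* Take $A=A_{a,0}$ with $a=\varepsilon\sqrt n$, and $\rho=1$. For $j<n$, (25) gives $\|x_j^Q\|\le an^{3/2}\le1$, $\|r(x_j^Q)\|\le1$ and $\|g_j\|\ge a/2$. By (13),
$$\mu(x_j^Q)\ge\frac{\|g_j\|}{\big(\chi(x_j^Q)^2\|A\|^2+\|r(x_j^Q)\|^2\big)^{1/2}}\ge\frac a6>\tau\varepsilon.$$
The final iterate is $x_n^Q=\mathbf 1/a$, which has norm $1/\varepsilon$.

Let $A_0\equiv A(I-\mathbf 1\mathbf 1^T/n)$ and $z\equiv A_0^\dagger b$. Since $A\mathbf 1=ae_1$, we have $\|A-A_0\|_F=\varepsilon$, so $\mu(z)\le\varepsilon$. For $y\perp\mathbf 1$, the smallest nonzero eigenvalue of the path Laplacian gives
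$$\|A_0y\|^2\ge\sum_{i=2}^n(y_i-y_{i-1})^2\ge4\sin^2\Big(\frac{\pi}{2n}\Big)\|y\|^2\ge\frac4{n^2}\|y\|^2.$$
Hence $\|z\|\le n^2\|A_0^Tb\|/4\le n^2a/4$. □

Fix $\tau>1$ and $n$, and let $\varepsilon\to0$. The error of the stopped LSQR iterate grows like $1/\varepsilon$, while that of the stopped LSMR iterate is $O(\varepsilon)$. Thus both (3) and (22) fail for LSQR, and the averaging (4) restores them.

### 5.2 A sufficient delay

We now show how to enforce (14) with the bounds of [13]. Let $x\in\mathcal K_k$ and $l\equiv k+d$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $\mathcal K_l$ and $\mathcal K_{l+1}(AA^T,b)$. Define $\underline\mu_d(x)$ and $\overline\mu_d(x)$ as the minimal backward errors of $x$ for the data $(A\Pi,b)$ and $(\Pi'A,b)$, respectively. In the Golub–Kahan bases these are the two bidiagonal problems of [13, §5.1], so both quantities are available after step $l$.

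Neither projection changes the residual of $x$. Moreover, $A\Pi A^T\preceq AA^T$ and $\Pi'r(x)=r(x)$. The eigenvalue form of (9) therefore gives
$$\underline\mu_d(x)\le\mu(x)\le\overline\mu_d(x)\le\omega(x). \tag{26}$$
For LSQR iterates this enclosure is Theorem 5.1 of [13]. We add a bound on its width.

**Theorem 5.2.** *If $x\in\mathcal K_k$, $r(x)\ne0$ and $d\ge\|A\|/\omega(x)$, then $\overline\mu_d(x)\le\frac32\,\underline\mu_d(x)$.*

*Proof.* Write $\omega=\omega(x)$ and $\chi=\chi(x)$. Let $g\equiv A^Tr(x)$, which lies in $\mathcal K_{k+1}\subseteq\mathcal K_l$, and let $G\equiv A^T\Pi'A+\omega^2I$. For $y\in\mathcal K_l$ we have $Gy=(H+\omega^2I)y$. Hence the Karlson–Waldén estimates of the two projected problems satisfy
$$\chi^2\overline\nu^2=g^TG^{-1}g,\qquad\chi^2\underline\nu^2=\max_{y\in\mathcal K_l}\,(2g^Ty-y^TGy).$$
The difference of these quantities is $\min_{y\in\mathcal K_l}\|G^{1/2}(G^{-1}g-y)\|^2$.

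Now $\mathcal K_l$ contains $\mathcal K_d(G,g)$, and the spectrum of $G$ lies in $[\omega^2,\omega^2+\|A\|^2]$. With $\mathcal C_d$ the Chebyshev polynomial of the first kind, the usual conjugate gradient bound gives
$$\overline\nu^2-\underline\nu^2\le\frac{\overline\nu^2}{\mathcal C_d(1+2\omega^2/\|A\|^2)^2}\le\frac{\overline\nu^2}9.$$
Here we used $\mathcal C_d(1+t)\ge1+d^2t$ for $t\ge0$. By (13), $\overline\mu_d\le\sqrt2\,\overline\nu\le\frac32\underline\nu\le\frac32\underline\mu_d$. □

**Algorithm 1** Selection of an LSMR iterate

For $k=0,1,2,\dots$, examine $d=0,1,2,\dots$, extending the bidiagonalization as needed, until one of the following applies.

- If $\overline\mu_d(x_k)\le\frac32\tau\varepsilon$, return $x_k$.
- Otherwise, if $\underline\mu_d(x_k)>\tau\varepsilon$, pass to $k+1$.

The tests use only the bidiagonal entries and require no singular value of $A$. The selected iterate can be stored or recomputed in a second pass.

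**Corollary 5.1.** *For $\tau>1$, Algorithm 1 returns an iterate $x_k$ that satisfies (14) with $\tau'=3\tau/2$, and hence the bound of Theorem 4.1. It uses at most*
$$k+\big\lceil\|A\|/\max\{\omega(x_k),\varepsilon\}\big\rceil$$
*bidiagonalization steps.*

*Proof.* If $\omega(x_j)\le\varepsilon$, then $x_j$ is accepted at $d=0$ by (26). Otherwise Theorem 5.2 shows that one of the two tests applies by $d=\lceil\|A\|/\omega(x_j)\rceil$. The iterate $x_L$ is never rejected, and (14) follows from (26).

It remains to note that $\omega(x_j)$ is nonincreasing. By (4), $x_j$ is a convex combination of $x_{j-1}$ and $x_j^Q$, so $\|r(x_j)\|\le\|r(x_{j-1})\|$. The norms of MINRES iterates for a positive definite system, started at zero, are nondecreasing [7]. This applies to $\|x_j\|$ on restricting $H$ to its range. □

### 5.3 A necessary delay

Consider a deterministic rule that knows $\varepsilon$, $\theta$, the dimensions and the bound $\|A\|\le2$. It observes the vectors and scalars produced by the bidiagonalization, halts after some step $l\le L$, and returns $x_k$ or $x_k^Q$ for some $k\le l$. We call $l-k$ its delay.

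**Theorem 5.3.** *Let $\theta=1$ and $K\ge2$. Let $n$ be a positive multiple of $4$, and let $0<\varepsilon\le1/(K^2n)$. There are two problems of size $(n+1)\times n$ with the following properties.*

*(a) All LSQR and LSMR iterates $x$ of index less than $n$ satisfy $Kn\le\|A\|/\omega(x)\le4Kn$.*

*(b) If a rule has delay at most $n/4$ on both problems, then on one of them its output $x$ satisfies*
$$\|x-z\|\ge\min\Big\{\frac{\sqrt K}5,\ \frac n{96}\Big\}\big(\Phi(z)+\varepsilon\big)$$
*for some $z$ with $\mu(z)\le\varepsilon$.*

*Proof.* Take $A_{a,0}$ and $A_{a,1}$ with $a=K\varepsilon\sqrt n$ and $\rho=1/(Kn)$. Then $na^2\le1$ and $\rho a\sqrt n=\varepsilon$.

By (4), (25) and the residual minimality of LSQR, iterates of index less than $n$ have norm at most $\varepsilon n\le1$ and residual norm in $[\rho/\sqrt2,\rho]$. Since $1\le\|A\|\le2$, this proves (a).

The first $n/2$ steps are identical for the two problems. So the rule halts by step $n/2$ either on both of them or on neither.

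*The rule halts by step $n/2$.* Take $c=0$ and $z=(\rho/a)\mathbf 1$. Then $r(z)=0$ and $\|z\|=1/(K^2n\varepsilon)\ge1$. The output has at most $n/2$ nonzero entries, so its error is at least $\|z\|/\sqrt2$.

On the other hand,
$$\|A^\dagger\|_F^2=\frac n{a^2}+\frac{n(n-1)}2\le\frac2{(K\varepsilon)^2}.$$
The choice $s=\varepsilon\sqrt K$ therefore gives
$$\Phi(z)+\varepsilon\le\big(e^{-K/2}+\sqrt{2/K}\big)\|z\|+\varepsilon\le3\|z\|/\sqrt K.$$
Hence the error is at least $(\sqrt K/5)(\Phi(z)+\varepsilon)$.

*The rule halts later.* Take $c=1$ and $z=0$, so that $\Phi(z)=0$. The null space of $A^T$ is spanned by $[1,a,\dots,a]^T$. Hence the projection of $b$ onto the range of $A$ has norm at most $\rho a\sqrt n=\varepsilon$. Removing this projection from $b$ shows that $\mu(0)\le\varepsilon$.

The output $x$ has index $k>n/4$. By (25), $\mathbf 1^Tx_j^Q\ge\rho a\,j(j+1)/4$ for all $j\le n$. The weights in (4) increase with $j$, so the weighted mean of $j(j+1)$ over $0\le j\le k$ is at least the ordinary mean $k(k+2)/3$. Also $x_n=x_n^Q$. Thus $\mathbf 1^Tx\ge\rho ak^2/12$ for either method. Since $x$ has at most $k$ nonzero entries,
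$$\|x-z\|\ge\rho a\,k^{3/2}/12\ge\varepsilon n/96.\qquad\square$$

Given any constant $C$, choose $K\ge2$ with $K>25C^2$, and $n>96C$. The theorem shows that no rule whose delay is always at most $\|A\|/(16K\omega(x))$ can guarantee (3) with that constant. The delay in Corollary 5.1 therefore has the right order in the worst case. In particular, no fixed delay guarantees (3) with a problem-independent constant. This includes the standard tests of [6, 16], whose delay is zero.

## 6 Conclusion

For LSMR, stopping at the first iterate with $\mu(x_k)\le\tau\varepsilon$, for any fixed $\tau>1$, controls the distance to every vector that could be the true solution. The bound needs no assumption on rank, conditioning or consistency. For solutions with backward error at most $\varepsilon/2$, it is within a constant and a logarithmic factor of the ambiguity left by the data. The same criterion can return an arbitrarily poor LSQR iterate, and the running average (4) removes this danger.

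The delayed bounds of [13] suffice to select a good iterate. They do so with a delay of at most $\lceil\|A\|/\omega(x_k)\rceil$, and deterministic rules based on the bidiagonalization cannot improve this order in the worst case.

Our results assume exact arithmetic, a zero initial guess, no preconditioning and a known uncertainty level. Their extension to finite precision, and the best value of the constant in (3), remain open.
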